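# Interpolation for Nested Datatypes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the theory of nested datatypes lacks quantifier-free interpolation, even when extended with diff, constant arrays, default values and a depth function. One more operator, which points to a deepest entry of an array, restores it. The resulting theory is interpreted over almost constant arrays and is conservative for quantifier-free formulas. For a fixed signature, its interpolants can be computed in single-exponential time. Recursion through index sorts is allowed, provided that each index sort has infinitely many values of some one depth.

## 1 Introduction

Hakak, Zohar, Reynolds, Barrett and Tinelli [1] define a theory of *nested datatypes*, in which datatypes may recurse through arrays but no value may contain itself. They decide its quantifier-free formulas under a stable infiniteness assumption. A model checker that infers invariants often needs more than a decision procedure. When two formulas contradict each other, it needs a quantifier-free explanation in their common vocabulary, that is, an *interpolant*.

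We ask what an interpolant for nested datatypes has to say. Each ingredient is well understood. Datatypes have interpolants [2, 5], and so do arrays once they are given an operator diff that returns an index where two arrays differ [3]. But acyclicity constrains both ingredients at once, and the two formulas may each hide a part of a cycle. It is natural to expect that a subterm relation or a depth function would be enough to describe such cycles. It is not.

We prove three results.

1. Nested datatypes have no quantifier-free interpolation. The failure persists with diff, constant arrays, defaults, depth, and any family of relations that see only how values are nested, with multiplicities counted up to a fixed bound (Theorem 12).
2. Adding an operator top, which returns the key of a deepest entry, to diff, constant arrays, defaults and depth gives a theory that is closed under interpolation. For a fixed signature, interpolants are computable in time $2^{\mathrm{poly}(n)}$ (Theorem 19). This covers every signature of [1], with no stable infiniteness assumption. It also covers datatypes and arrays as index sorts, even recursively, if each index sort has infinitely many values of some one depth.
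3. Interpolants still exist when the base sorts carry a stably infinite, equality interpolating theory, such as linear integer arithmetic (Theorem 21).

**Informal overview.** Suppose one formula says that $x$ occurs in two cells of an array $a$. The other says that overwriting one cell of $a$ gives an array that lies inside $x$. One copy of $x$ survives the overwrite, so together they describe a cycle. Only $a$ and $x$ are shared.

Saying that $x$ occurs in $a$, or is shallower than $a$, does not contradict the second formula. Nor can diff find the two cells, since it may keep returning irrelevant ones. What works is this: *after a deepest entry of $a$ is deleted, the remaining array is still deeper than $x$*. Our main theorem shows that the ability to list entries by depth is all that was missing.

**Related work.** Kapur, Majumdar and Zarba [2] showed that plain arrays lack quantifier-free interpolants. Their example, due to Jhala, uses the fact that one store cannot change two cells, and so does ours. Bruttomesso, Ghilardi and Ranise restored interpolation with diff [3] and proved a combination theorem for disjoint theories [4]. That theorem does not apply here, since acyclicity belongs to neither component. Later work gives efficient procedures [6] and treats maxdiff [7, 8] and componentwise relations [9]. The arrays in these works do not take part in a recursive type. To our knowledge, interpolation for nested datatypes has not been considered.

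We borrow several ideas. Our way of extending an array to the indices of another model adapts the amalgamation proof of [3]. Iterated diff terms appear in [7, 8, 9], and constant arrays with defaults in [10]. Hojjat and Rümmer [5] observed that depth arises in datatype interpolants, and Lemma 22 follows the order of their model construction.

**Outline.** Section 2 fixes terminology. Section 3 defines the extended theory and shows why top is needed. Section 4 gives the interpolation procedure. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Nested Datatypes

A *nested signature* $\Sigma$ is a finite signature whose sorts are divided into *base*, *struct* and *array* sorts. Struct sorts have constructors, selectors and testers. Each array sort has an index sort, an element sort, and the symbols select and store. We write $a[i]$ for $\mathrm{select}(a,i)$. The *NDT signatures* of [1] are nested signatures in which all index sorts are base sorts and all sorts are inhabited.

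A theory is a class of structures. For an NDT signature, a structure belongs to $\mathcal T^{NDT}$ [1] if:

- its struct sorts consist of the finite constructor trees over the other sorts, with wrongly applied selectors interpreted arbitrarily;
- its array sorts satisfy the extensional array axioms; and
- its *NDT relation*, which places each $v_j$ below $c(v_1,\dots,v_m)$ and each $a[i]$ below $a$, is well-founded.

Our running signature is $\Sigma_{ndt}$ from [1]. It has a base sort $I$, a struct sort $E$, and a sort $A$ of arrays from $I$ to $E$. The constructors are $\mathrm{emp}:E$ and $c:I\times A\to E$, and the selectors of $c$ are id and chld.

### 2.2 Interpolation

**Definition 1 (Interpolant).** Let $\varphi_1,\varphi_2$ be quantifier-free, with $\varphi_1\wedge\varphi_2$ unsatisfiable in a theory $T$. An *interpolant* is a quantifier-free formula $\theta$ such that $\varphi_1\wedge\neg\theta$ and $\theta\wedge\varphi_2$ are $T$-unsatisfiable, and every variable and uninterpreted symbol of $\theta$ occurs in both $\varphi_1$ and $\varphi_2$. The theory *has interpolation* if every such pair has an interpolant.

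An *arrangement* of a set of terms is a conjunction that decides every equality between them. We write $\bar y\mathbin{\#}\bar v$ for the conjunction of all well-sorted disequalities between a member of $\bar y$ and a member of $\bar v$.

**Definition 2 (Equality interpolating theory [4]).** A theory is *equality interpolating* if it has interpolation and satisfies the following. Let $\delta_1,\delta_2$ be quantifier-free with common variables among $\bar x$, and let $\bar y_i$ be variables of $\delta_i$ outside $\bar x$. If $\delta_1\wedge\delta_2\wedge\bar y_1\mathbin{\#}\bar y_2$ is unsatisfiable, then so is $\delta_1\wedge\delta_2\wedge\bar y_1\bar y_2\mathbin{\#}\bar v$ for some tuple of terms $\bar v(\bar x)$.

Linear integer arithmetic with division by constants is an example [4, Section 4.1].

We use two facts about existential Presburger formulas. Their satisfiability is in NP. An equivalent quantifier-free formula, with divisibility constraints, can be computed in exponential time [11, Corollary 3.2].

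## 3 The Extended Theory

### 3.1 Values and Depth

**Definition 3 (Values).** The *values* of a nested signature are defined inductively.

- Each base sort has countably infinitely many values, called *atoms*. They have no children.
- A struct value is $c(v_1,\dots,v_m)$. Its *children* are $v_1,\dots,v_m$.
- An array value $a$ consists of a *default* $e$ and a finite set of *entries* $(k,v)$, with distinct *keys* $k$ and with $v\ne e$. We set $a[k]=v$ if $(k,v)$ is an entry, and $a[k]=e$ if $k$ is not a key. Its children are $e$ and both components of every entry.

The *depth* of an atom is $0$. The depth of a struct value is the greatest depth of a child, or $0$ if there is none. The depth of an array is one more than the greatest depth of a child. The *weight* of an entry $(k,v)$ is $\max(\mathrm{depth}(k),\mathrm{depth}(v))$.

**Definition 4 (Admissible signature).** A nested signature is *admissible* if every sort has a value, and every index sort has infinitely many values of some one depth.

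In an admissible signature, array values are exactly the almost constant functions.

**Example 5.** If every sort has a value and every index sort has a value containing an atom, the signature is admissible, because renaming atoms preserves depth. This includes all NDT signatures. It also includes $V=\mathrm{leaf}(I)\mid\mathrm{map}(\mathrm{Array}(V,V))$, which recurses through an index sort. Finite index sorts are excluded, and so are the hereditarily finite sets without atoms.

From now on, $\Sigma$ is a fixed admissible signature.

**Definition 6 (The theory $\mathcal T^+$).** The signature $\Sigma^+$ extends $\Sigma$ by a sort Int with Presburger arithmetic, by uninterpreted functions between sorts of $\Sigma$, and by the following symbols.

| Symbol | Meaning |
|---|---|
| $\mathrm{const}(e)$ | the array with default $e$ and no entries |
| $\mathrm{dflt}(a)$ | the default of $a$ |
| $\mathrm{depth}(v)$ | the depth of $v$, of sort Int |
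| $\mathrm{diff}(a,b)$ | an index where $a$ and $b$ differ, if $a\ne b$ |
| $\mathrm{top}(a)$ | the key of an entry of greatest weight, if $a$ has an entry |

The theory $\mathcal T^+$ consists of all structures over the values and the integers that respect this table and the usual meaning of the symbols of $\Sigma$.

Structures in $\mathcal T^+$ differ only in the *underspecified* symbols: selectors, diff, top and the uninterpreted functions. A *value term* is a term whose sort is in $\Sigma$. In complexity bounds, the arity of uninterpreted functions is bounded by a constant, and repeated subterms of the input are counted once.

The extension does not change which of the original formulas are satisfiable.

**Lemma 7.** If $\Sigma$ is an NDT signature, then a quantifier-free $\Sigma$-formula is $\mathcal T^{NDT}$-satisfiable iff it is $\mathcal T^+$-satisfiable.

Depth can pin a value down. In $\Sigma_{ndt}$, for instance, the only array of depth $1$ is $\mathrm{const}(\mathrm{emp})$. Let $L_\sigma$ be the set of $d$ such that the sort $\sigma$ has infinitely many values of depth $d$. A value of sort $\sigma$ is *exceptional* if its depth is not in $L_\sigma$.

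**Lemma 8.** There are finitely many exceptional values, and each is denoted by a ground term built from constructors, const and store. Each $L_\sigma$ is ultimately periodic.

**Lemma 9.** Quantifier-free $\mathcal T^+$-satisfiability is NP-complete. Moreover, given a quantifier-free formula $\chi$ and integer variables $\bar z$, one can compute in exponential time a quantifier-free Presburger formula that defines the values of $\bar z$ in the models of $\chi$.

### 3.2 Why Depth Is Not Enough

**Example 10.** For $k\ge1$, consider the $\Sigma_{ndt}$-formulas

$$\alpha_k:=\ \mathrm{distinct}(i_0,\dots,i_k)\wedge a[i_0]=x\wedge\dots\wedge a[i_k]=x,$$

$$\beta_k:=\ b=\mathrm{store}(\cdots\mathrm{store}(a,j_1,\mathrm{emp})\cdots,j_k,\mathrm{emp})\ \wedge\ \mathrm{is}_c(x)\ \wedge\ \mathrm{chld}(x)[j]=c(j,b).$$

They share only $a$ and $x$. In a model of both, some $i_l$ differs from all of $j_1,\dots,j_k$, so $b[i_l]=x$. Then $x,\ \mathrm{chld}(x),\ c(j,b),\ b,\ x$ is a cycle. Hence $\alpha_k\wedge\beta_k$ is $\mathcal T^{NDT}$-unsatisfiable.

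**Definition 11 (Structural relation).** The *$k$-shape* of a tuple $\bar v$ of $\Sigma_{ndt}$-values is the graph of all values reachable from $\bar v$ by descending along the NDT relation, with $\bar v$ marked. Vertices are labelled by sorts and constructors, and constructor edges by argument positions. The edge from an array $u$ to an element $v$ is labelled by $\min(k,|\{i: u[i]=v\}|)$. A relation on values is *$k$-structural* if it does not distinguish tuples with isomorphic $k$-shapes.

Examples include "$x$ is an element of $a$", the subterm relation, every relation between depths, and "$x$ occurs at least $k$ times in $a$". Such relations need not be definable or computable.

**Theorem 12.** For every $k\ge1$, the pair $\alpha_k,\beta_k$ has no $\mathcal T^+$-interpolant that avoids top, even if all $k$-structural relations may be used. In particular, over $\Sigma_{ndt}$, the theory $\mathcal T^{NDT}$ does not have interpolation, with or without diff.

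**Example 13.** With top there is a short interpolant. Let $a_0=a$ and $a_{l+1}=\mathrm{store}(a_l,\mathrm{top}(a_l),\mathrm{dflt}(a))$, and take

$$\mathrm{depth}(x)<\mathrm{depth}(a_k).$$

Under $\alpha_k$, the value $x$ is still an element of $a_k$, so the inequality holds. Under $\beta_k$, the arrays $a_k$ and $b$ have the same default. For any entry of $a_k$, the array $a$ has $k+1$ entries at least as heavy, and $b$ retains one of them. Hence $\mathrm{depth}(a_k)\le\mathrm{depth}(b)<\mathrm{depth}(x)$.

## 4 Interpolation Procedure for Nested Datatypes

Fix quantifier-free $\Sigma^+$-formulas $\varphi_1,\varphi_2$. A term is *shared* if its variables and uninterpreted symbols occur in both. Let $P_0$ consist of the shared variables of the sorts of $\Sigma$, together with a ground term for each exceptional value. Below, $P$ is always a finite set of shared value terms containing $P_0$.

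The procedure enlarges $P$ whenever a shared term turns out to name a value that one of the formulas talks about. This can happen only linearly many times. When it no longer happens, polynomially many tests suffice to guarantee that models of the two formulas can be merged.

### 4.1 Probes

Let $P'$ consist of $P$ and all shared value terms $f(\bar p)$, where $f$ is a single function symbol and the arguments $\bar p$ are in $P$. Let $P''=(P')'$.

**Definition 14 (Probes and patches).** The set $Q(P)$ of *probes* consists of $P''$ and the following terms, for all array terms $p,q\in P$ of the same sort and all $0\le l\le|P|$.

- The *diff probes* $k_l$, $p[k_l]$ and $q[k_l]$, where $p_0=p$, $k_l=\mathrm{diff}(p_l,q)$ and $p_{l+1}=\mathrm{store}(p_l,k_l,q[k_l])$.
- The *top probes* $k_l$ and $p[k_l]$, where $p_0=p$, $k_l=\mathrm{top}(p_l)$ and $p_{l+1}=\mathrm{store}(p_l,k_l,\mathrm{dflt}(p))$.

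A *patch* is a term $\mathrm{store}(\cdots\mathrm{store}(q,k_1,r_1)\cdots,k_s,r_s)$, where $q,r_1,\dots,r_s$ are probes and $k_1,\dots,k_s$ list, in a fixed order, all terms of $P$ that have the index sort of $q$. The set $N(P)$ consists of all probes and patches.

**Definition 15 (Saturation and agreement).** A model of $\varphi_i$ is *$P$-saturated* if every subterm of $\varphi_i$ that has the value of a term in $N(P)$ also has the value of a term in $P$. Two interpretations *agree on $P$* if they satisfy the same equalities between probes, give each probe the same depth, and give each shared integer variable the same value.

The following lemma is the main step.

**Lemma 16 (Gluing).** If a $P$-saturated model of $\varphi_1$ and a $P$-saturated model of $\varphi_2$ agree on $P$, then $\varphi_1\wedge\varphi_2$ is $\mathcal T^+$-satisfiable.

### 4.2 The Interpolant

**Lemma 17.** There is a quantifier-free formula $\theta_P$ over shared terms that holds in exactly those interpretations that agree on $P$ with some $P$-saturated model of $\varphi_1$. It is computable in time exponential in a polynomial in the sizes of $\varphi_1$ and $P$.

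**Definition 18.** For $l_1,l_2\ge0$, let $\Theta(P,-1,l_2)=\mathit{false}$, let $\Theta(P,l_1,-1)=\mathit{true}$, and let

$$\Theta(P,l_1,l_2)=\bigvee_{s\in N(P)}\Theta(P\cup\{s\},l_1-1,l_2)\ \vee\ \Big(\theta_P\wedge\bigwedge_{s\in N(P)}\Theta(P\cup\{s\},l_1,l_2-1)\Big).$$

The counter $l_i$ bounds the number of values mentioned by $\varphi_i$ that still have no name in $P$.

### 4.3 Correctness

**Theorem 19.** Let $\Sigma$ be admissible, and let $\varphi_1\wedge\varphi_2$ be $\mathcal T^+$-unsatisfiable. If $\varphi_i$ has at most $n_i$ value subterms, then $\Theta(P_0,n_1,n_2)$ is an interpolant. For fixed $\Sigma$ and bounded arities, an interpolant is computable in time $2^{\mathrm{poly}(n)}$, where $n$ is the size of the input.

The interpolant depends on $\varphi_2$ only through the shared vocabulary and the bound $n_2$.

The two variants below use the same construction. The first shows that formulas in the language of [1] need no arithmetic beyond comparisons.

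**Theorem 20.** In Theorem 19, suppose that $\varphi_1,\varphi_2$ contain neither top nor integer terms. Then some interpolant is a Boolean combination of equalities between value terms and atoms $\mathrm{depth}(s)\le\mathrm{depth}(t)$.

For the second, let $T_0$ be the class of all models of a set of sentences, over a countable signature of new symbols on base sorts of $\Sigma$. Let $\mathcal T^+\oplus T_0$ be the class of structures whose reducts lie in $\mathcal T^+$ and in $T_0$.

**Theorem 21.** If $\Sigma$ is admissible, and $T_0$ is equality interpolating and stably infinite with respect to all its sorts, then $\mathcal T^+\oplus T_0$ has interpolation.

For example, indices and data fields may be integers with linear arithmetic, taken as a base sort separate from the sort of depths.

## 5 Conclusion

To decide acyclicity it is enough to know which values lie inside which. To explain a cycle in a shared vocabulary, one must also know how many updates such a containment can survive. Listing the entries of an array by depth provides this information, and it keeps satisfiability in NP.

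Our procedure establishes an upper bound and has not been implemented. Extracting interpolants from solver proofs remains open, as does the case of non-admissible signatures.

# Appendix

Appendix A proves Theorem 12, and Appendix B proves Lemmas 7–9. Appendix C proves the gluing lemma. Appendix D derives Lemma 17 and Theorem 19, and Appendix E proves the two variants.

## A Failure of Interpolation

Let $\theta(a,x)$ be a quantifier-free formula without top or uninterpreted functions, possibly using $k$-structural relations. Suppose it has $m$ value subterms. We give a model of $\alpha_k$ and a model of $\beta_k$ in which $\theta$ has the same truth value.

**Step 1. The two models.** Choose distinct atoms $o,j,j_0,\dots,j_k$, and a set $\Pi$ of $m+2$ further atoms. Call $j,j_0,\dots,j_k$ *hidden*. Define the following values.

- $y=c(o,\mathrm{const}(\mathrm{emp}))$.
- $b$ holds $y$ on $\Pi$, and emp elsewhere.
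- $d$ holds emp on $\Pi$, $c(j,b)$ at $j$, and $y$ elsewhere.
- $x=c(o,d)$.
- $a$ is $b$ with $x$ stored at $j_1,\dots,j_k$, and $a'=\mathrm{store}(a,j_0,x)$.

Set $\mathrm{id}(\mathrm{emp})=o$, $\mathrm{chld}(\mathrm{emp})=\mathrm{const}(\mathrm{emp})$ and $\mathrm{diff}(u,u)=o$. Enumerate the atoms, and let $\mathrm{diff}(u,v)$ be the first non-hidden index where $u$ and $v$ differ, whenever there is one. Complete this to a structure in $\mathcal T^+$. Then $(a,x)$ extends to a model of $\beta_k$, and $(a',x)$ extends to a model of $\alpha_k$.

**Step 2. No subterm of $\theta$ finds a hidden atom.** For a set $J\ni o$ of non-hidden atoms, let $W(J)$ be the closure of $J\cup\{a,d\}$ under constructors, const and store. It contains emp, $y$ and $x$. Each array in $W(J)$ is obtained by storing members of $W(J)$ at indices in $J$, starting from a *root*, which is $a$, $d$, or $\mathrm{const}(v)$ with $v\in W(J)$. Hence $W(J)$ is also closed under selectors, dflt and select.

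Suppose $|J|<|\Pi|$. Read an array of $W(J)$ at an index in $\Pi\setminus J$ and at a non-hidden index outside $\Pi\cup J$. The result is $(y,\mathrm{emp})$, $(\mathrm{emp},y)$ or $(v,v)$, and it determines the root. At hidden indices the array agrees with its root. So distinct arrays of $W(J)$ differ at a non-hidden index, and diff returns only non-hidden atoms on $W(J)$.

Now evaluate the subterms of $\theta$ at $(a,x)$ bottom-up. Start with $J=\{o\}$ and add each result of diff to $J$. Throughout, $|J|\le m+1<|\Pi|$. Thus all the values lie in $W(J)$ for the final $J$.

**Step 3. Duplicating a cell.** On values in which $j_0$ does not occur, define $\lambda$ recursively. It fixes atoms and commutes with constructors. On arrays,

$$\lambda(u)[i]=\lambda(u[i])\ \text{ for } i\ne j_0,\qquad \lambda(u)[j_0]=\lambda(u[j_1]).$$

Since $u[j_0]$ is the default of $u$, induction shows that $\lambda$ is injective. It commutes with const, dflt and the selectors, and with select and store at non-hidden indices. By injectivity and Step 2, it commutes with diff on $W(J)$. Also $\lambda(a)=a'$ and $\lambda(x)=x$. So $\lambda$ maps the value of each value subterm of $\theta$ at $(a,x)$ to its value at $(a',x)$.

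**Step 4. Shapes are preserved.** Every array $u$ reachable from $W(J)$ is in $W(J)\cup\{b\}$. Its element $u[j_0]$ is the default. Its element $u[j_1]$ is either the default, or is $x$ and is held at all of $j_1,\dots,j_k$. So both elements occur at $k$ or more indices other than $j_0$, and copying cell $j_1$ to cell $j_0$ changes no edge label.

Hence $\lambda$ preserves the $k$-shape of every tuple from $W(J)$. The shape determines equalities, testers and, since keys are atoms, depths. So $\theta$ has the same truth value in both models and is not an interpolant.

Finally, structures in $\mathcal T^+$ have reducts in $\mathcal T^{NDT}$. An interpolant for $\mathcal T^{NDT}$, with or without diff, would therefore be a $\mathcal T^+$-interpolant that avoids top. ∎

## B Constructing Models

### B.1 Proof of Lemma 7

The values form an NDT structure, which gives one direction.

For the other, take a $\mathcal T^{NDT}$-model of $\varphi$, and fix a value $\bot$ of each sort. Given a finite set $J$ of base-sorted elements of the model, identify $J$ with a set of atoms. Define a map $\pi_J$ from the model to values by recursion on the NDT relation.

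- It fixes $J$ and sends the other base-sorted elements to $\bot$.
- It commutes with constructors.
- For an array $a$, the value $\pi_J(a)$ holds $\pi_J(a[k])$ at each $k\in J$, and $\bot$ elsewhere.

If $u\ne v$, then $\pi_J(u)\ne\pi_J(v)$ for every $J$ that includes a suitable finite set. This follows by well-founded induction on $u$. For arrays, extensionality gives $k$ with $u[k]\ne v[k]$, and we add $k$ to the finite set for that pair. The other cases are immediate.

Choose $J$ so that $\pi_J$ is injective on the values of the subterms of $\varphi$, and so that $J$ contains the base-sorted ones. The map $\pi_J$ preserves constructors, testers, correctly applied selectors, and select and store at indices in $J$. By injectivity, we can interpret the wrongly applied selectors so that their occurrences in $\varphi$ are preserved too. This gives a $\mathcal T^+$-model of $\varphi$. ∎

### B.2 Proof of Lemma 8

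Suppose $u$ has a non-exceptional child. One occurrence of this child can be replaced by any value of the same sort and depth that is not a child of $u$. This gives infinitely many values with the sort and depth of $u$. Hence children of exceptional values are exceptional. Atoms are not exceptional, so exceptional values contain no atoms and are denoted by ground terms.

Choose $D$ such that, among the values of depth at most $D$, every sort has one, every sort with at least two values has two, and every index sort has infinitely many.

Let $a$ be an array of depth $d>D+1$. Its element sort has at least two values, since otherwise $a$ would have no entries and depth at most $D+1$. So we can add an entry of weight at most $D$ to $a$ in infinitely many ways, and $a$ is not exceptional. A struct value of depth $d$ has an array of depth $d$ as a descendant, so it is not exceptional either. Thus exceptional values have depth at most $D+1$, and there are finitely many of them.

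Let $S_d$ be the set of sorts that have a value of depth $d$, and let $d>D$. An array sort is in $S_{d+1}$ iff either its element sort is in $S_d$, or its index sort is in $S_d$ and its element sort has at least two values. A struct sort is in $S_{d+1}$ iff an array sort in $S_{d+1}$ can be reached from it through constructor arguments. In both cases, the remaining positions are filled with values of depth at most $D$.

So $S_{d+1}$ is a fixed function of $S_d$, and the sequence is ultimately periodic. For $d>D+1$, we have $d\in L_\sigma$ iff $\sigma\in S_d$. ∎

### B.3 Skeletons

A *skeleton* is a finite sorted set of nodes, each either a *leaf* or an *inner node*. An inner node has a *description*, which is like a struct or array value but has nodes as children. Thus it is either $c(u_1,\dots,u_m)$, or a default node together with entries whose keys are distinct and whose second components differ from the default. An array description can be read at any node of its index sort, as in Definition 3. We require:

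- **(S1)** distinct inner nodes of the same sort have distinct descriptions;
- **(S2)** the child relation is acyclic.

A *labelling* assigns a natural number to each node. A leaf of sort $\sigma$ must have a label in $L_\sigma$. The label of an inner node must be obtained from those of its children by the rule for depth.

**Lemma 22.** For every labelled skeleton there is an injective, sort-preserving map $\rho$ from nodes to values such that the depth of $\rho(u)$ is the label of $u$, and, for inner $u$, the value $\rho(u)$ is obtained by applying $\rho$ to the description of $u$.

*Proof.* We assign values one node at a time, maintaining injectivity. If some unassigned inner node has all its children assigned, we assign it according to its description. By injectivity, its keys remain distinct and its entries remain different from the default, so the depth is correct.

Otherwise we pick an unassigned leaf, which exists by (S2). We give it a value of the right sort and depth that is neither an earlier value nor a descendant of one. This is possible because its label is in $L_\sigma$.

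It remains to check that an inner node $u$ receives a new value. By (S1) and injectivity, $\rho(u)$ differs from the values of earlier inner nodes. If any leaf has been assigned, let $\ell$ be the latest. No inner node was ready when $\ell$ was picked, so every node assigned since then has $\ell$ as a proper descendant. Thus $\rho(\ell)$ is a proper descendant of $\rho(u)$. By the choice of $\rho(\ell)$, the value $\rho(u)$ differs from $\rho(\ell)$ and from all values assigned before it. ∎

### B.4 Proof of Lemma 9

A *certificate* for $\chi$ is a skeleton with a sort-preserving map $\nu$ from the value subterms of $\chi$ to nodes, such that:

1. $\nu(t)$ is an inner node unless $t$ has a base sort;
2. if $f(\bar s)$ and $f(\bar t)$ are subterms and $\nu(\bar s)=\nu(\bar t)$, then they have the same node;
3. constructors, correctly applied selectors, select, store, const, dflt and diff obey their definitions, with descriptions in place of values;
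4. $\nu(\mathrm{top}(t))$ is a key of $\nu(t)$, if $\nu(t)$ has an entry.

For a certificate $G$, let $\pi_G$ be a Presburger formula over the integer variables of $\chi$ and one label variable for each node. It says that the labels form a labelling, that each key in item 4 has an entry of greatest weight, and that $\chi$ holds. In this last part, testers and equalities of value terms are evaluated in $G$, and $\mathrm{depth}(t)$ is replaced by the label of $\nu(t)$. By Lemma 8, $\pi_G$ can be taken quantifier-free and of size polynomial in $G$ and $\chi$.

A solution of $\pi_G$ gives a model of $\chi$ with the same integer values. Indeed, apply Lemma 22, and interpret the variables and underspecified symbols so that each $t$ has the value $\rho(\nu(t))$. Item 2 makes this consistent. The other conditions ensure that the result is a $\mathcal T^+$-model of $\chi$.

Conversely, take a model of $\chi$. Let $X$ consist of the values of its value subterms and the exceptional values. Let $J$ consist of $X$ and all $\mathrm{diff}(a,b)$ and $\mathrm{top}(a)$ for arrays $a,b\in X$. As inner nodes, take the non-atomic members of $X$. Each is described by itself, except that entries with keys outside $J$ are dropped. All other members of $J$, and all other values mentioned in these descriptions, are leaves.

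The diff indices give (S1), and (S2) is inherited from the values. Depth is a labelling, because no leaf is exceptional and every array with entries retains a heaviest one. Mapping each term to its value gives a certificate $G$ with $O(|\chi|^3)$ nodes, and a solution of $\pi_G$ with the same integer values.

So satisfiability is in NP, and it is NP-hard by its Boolean structure. For the last claim, enumerate the exponentially many certificates of this size. Eliminate from each $\pi_G$ all variables other than $\bar z$, using [11], and take the disjunction. ∎

## C Gluing

Let $\mathcal M_1,\mathcal M_2$ be the two models in Lemma 16. Throughout, $\{i,j\}=\{1,2\}$. Write $t^i$ for the value of $t$ in $\mathcal M_i$, and $P^i$ for the set of values of $P$. Let $Z_i$ consist of $P^i$ and the values in $\mathcal M_i$ of the value subterms of $\varphi_i$. Saturation and agreement give:

> $(*)$ If $q$ is a probe and $q^i\in Z_i$, then some $p\in P$ has $q^1=p^1$ and $q^2=p^2$.

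In particular, $q^j\notin P^j$ implies $q^i\notin Z_i$.

**Roadmap.** We build one skeleton from both models. A shared array receives its entries from both sides, and arrays obtained from it by stores must receive the same extra entries. Section C.1 shows that this is unambiguous and changes no depth. Section C.2 defines the skeleton, and Section C.3 checks its properties. Section C.4 turns it into a model.

### C.1 Anchors

A term $p\in P$ is an *anchor* of an array $a\in Z_i$ if $a$ and $p^i$ agree at all indices outside $Z_i$. Since $Z_i$ is finite, they then have the same default.

**Lemma 23.** If $p$ and $q$ are anchors of $a\in Z_i$, then $p^j$ and $q^j$ agree at all indices outside $P^j$.

*Proof.* Suppose they differ at such an index. In $\mathcal M_j$, the diff probes $k_0,k_1,\dots$ list distinct indices where $p^j$ and $q^j$ differ, until either all of these indices or $|P|+1$ of them are listed. In both cases, some $k_l^j\notin P^j$ is such an index. By agreement, $p^i$ and $q^i$ differ at $k_l^i$. By $(*)$, $k_l^i\notin Z_i$, so both agree with $a$ there. This is a contradiction. ∎

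**Lemma 24.** Let $p$ be an anchor of $a\in Z_i$, and let $(k,v)$ be an entry of $p^j$ with $k\notin P^j$. Then $a$ has an entry at least as heavy as $(k,v)$.

*Proof.* In $\mathcal M_j$, the top probes $k_0,k_1,\dots$ list the keys of $p^j$, heaviest first, until either all of them or $|P|+1$ of them are listed. So some listed key lies outside $P^j$. Let $k_l^j$ be the first. Its entry is at least as heavy as $(k,v)$.

The terms $k_l$, $p[k_l]$ and $\mathrm{dflt}(p)$ are probes. By agreement, $k_l^i$ is therefore the key of an entry of $p^i$ of the same weight. By $(*)$, $k_l^i\notin Z_i$, so this is also an entry of $a$. ∎

### C.2 Defining the Skeleton

Take two copies $[v]_1,[v]_2$ of every value, and identify $[r^1]_1$ with $[r^2]_2$ for each $r\in P'$. By agreement, each map $v\mapsto[v]_i$ remains injective. By $(*)$:

> $(**)$ If $[v]_i=[w]_j$ and $v\in Z_i$, then $v=p^i$ and $w=p^j$ for some $p\in P$.

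Keys need nodes of their own. Let $\langle k\rangle_i$ be $[k]_i$ if $k\in Z_i$, and a fresh node otherwise. By $(**)$, we have $\langle k\rangle_1=\langle k'\rangle_2$ iff $k=p^1$ and $k'=p^2$ for some $p\in P$.

The inner nodes are the $[v]_i$ with $v\in Z_i$ not an atom. If $v=c(v_1,\dots,v_m)$, the description is $c([v_1]_i,\dots,[v_m]_i)$. For an array $a\in Z_i$, the description has default $[\mathrm{dflt}(a)]_i$ and is read as follows:

- **(own part)** at $\langle k\rangle_i$, for any $k$, it gives $[a[k]]_i$;
- **(imported part)** at $\langle k\rangle_j$ with $k\notin P^j$, it gives $[p^j[k]]_j$, provided that $a$ has an anchor $p$;
- at all other nodes, it gives the default.

The two parts concern disjoint sets of nodes. By Lemma 23, the choice of anchor is irrelevant. Since $\mathrm{dflt}(p)\in P'$, the default equals $[\mathrm{dflt}(p^j)]_j$. Hence the imported entries correspond exactly to the finitely many entries of $p^j$ with keys outside $P^j$.

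By $(**)$, a node is described from both sides only if it is $[p^1]_1=[p^2]_2$ for some $p\in P$. The two descriptions then coincide.

- For a struct term $p$, the equation $p=c(s_{c,1}(p),\dots,s_{c,m}(p))$, where the $s_{c,l}$ are the selectors of $c$, is an equality between probes. So both sides use the same constructor. The arguments are identified because $s_{c,l}(p)\in P'$.
- An array term $p$ is its own anchor on both sides. So both descriptions give $[p^i[k]]_i$ at $\langle k\rangle_i$ when $k\notin P^i$. They agree at the nodes of terms $k\in P$, and on the default, because $p[k]$ and $\mathrm{dflt}(p)$ are in $P'$.

The leaves are the nodes $[v]_i$ of atoms $v\in Z_i$, and all non-inner nodes mentioned in descriptions. We label $[v]_i$ and $\langle v\rangle_i$ by the depth of $v$. This is consistent by agreement.

### C.3 Properties of the Skeleton

**The labels form a labelling.** Since $P\supseteq P_0$, all exceptional values lie in both $Z_1$ and $Z_2$, and they are not atoms. So no leaf stands for one. The rule for depth holds at struct nodes. At array nodes it holds for the own part, and by Lemma 24 the imported entries do not change the maximum.

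**(S2) holds.** Labels strictly decrease from an array node to a child, and do not increase from a struct node to a child. So a cycle would consist of inner struct nodes. If it contains $[v]_i$ with $v\in Z_i$, then its next node is $[w]_i$ for a child $w$ of $v$. This node is inner, so $w\in Z_i$, either directly or by $(**)$. Continuing in this way gives an infinite descending chain of values, which is impossible.

**(S1) holds.** Distinct members of the same $Z_i$ have distinct descriptions, because $[\cdot]_i$ is injective and an array is determined by its own part. Members of $P^1$ and $P^2$ have nodes on both sides. So it remains to consider $a\in Z_1\setminus P^1$ and $b\in Z_2\setminus P^2$ with equal descriptions. We show that $a$ is the value of a term in $N(P)$, which contradicts saturation.

If $a$ and $b$ are struct values, their argument nodes belong to both copies. Hence $a=c(\bar r)^1$ for some $\bar r$ in $P'$, and $c(\bar r)\in P''$.

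Suppose they are arrays. Their defaults are the same node, so they are $r^1$ and $r^2$ for some $r\in P'$. Let $q$ be an anchor of $b$ if there is one, and $\mathrm{const}(r)$ otherwise. In both cases $q$ is a probe. We compare the two descriptions at two kinds of nodes.

- At $\langle k\rangle_1$ with $k\notin P^1$, they give $[a[k]]_1$ and $[q^1[k]]_1$. So $a$ agrees with $q^1$ outside $P^1$.
- At the node of a term $k\in P$, they give $[a[k^1]]_1$ and $[b[k^2]]_2$. So $a[k^1]$ is the value of a term in $P'$.

Therefore $a$ is the value of a patch of $q$.

### C.4 Satisfaction of Both Formulas

Let $\rho$ be given by Lemma 22, and put $h_i(v)=\rho([v]_i)$ for $v\in Z_i$. Each $h_i$ is injective and preserves depth. Interpret each variable $x$ of $\varphi_i$ by $h_i(x^i)$ if its sort is in $\Sigma$, and by $x^i$ if it is an integer. Shared variables receive a single value, because $P\supseteq P_0$ and the models agree on $P$.

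For each subterm $f(\bar t)$ of $\varphi_i$ with $f$ underspecified, set

$$f(h_i(\bar t^{\,i})):=h_i(f(\bar t)^i).$$

Two such requirements from the same side are consistent by injectivity. Suppose requirements from different sides concern the same arguments. Then $f$ occurs in both formulas, and by $(**)$ the arguments come from a tuple $\bar p$ in $P$. So $f(\bar p)\in P'$, and the two results are the same node.

We check that $h_i$ respects the meaning of each symbol on the subterms of $\varphi_i$.

- Constructors, testers, correctly applied selectors and dflt are preserved by the form of the descriptions.
- For $a,k\in Z_i$, the own part gives $h_i(a)[h_i(k)]=\rho([a[k]]_i)$. So select is preserved, and the value assigned to diff is permitted.
- If $b=\mathrm{store}(a,k,v)$ with $k\in Z_i$, then $a$ and $b$ have the same default and the same anchors. They thus have the same imported part, and $h_i(b)=\mathrm{store}(h_i(a),h_i(k),h_i(v))$.
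- By Lemma 24, an array without entries imports none. So const is preserved.
- By Lemma 24 again, a heaviest own entry is a heaviest entry. So the value assigned to top is permitted.

Complete the underspecified symbols in any permitted way. By induction, each value subterm $t$ of $\varphi_i$ evaluates to $h_i(t^i)$, and each integer subterm keeps its value. Every atom of $\varphi_i$ therefore keeps its truth value, and both formulas hold. ∎

## D Correctness of the Procedure

### D.1 Proof of Lemma 17

Saturation can be expressed by a quantifier-free formula $\mathit{Sat}_P$ of polynomial size. There are polynomially many probes, so only the patches need care. With $k_1,\dots,k_s$ as in Definition 14, a term $t$ has the value of some patch of $q$ iff

$$t=\mathrm{store}(\cdots\mathrm{store}(q,k_1,t[k_1])\cdots,k_s,t[k_s])\ \wedge\ \bigwedge_{l=1}^s\ \bigvee_{r\in Q(P)}t[k_l]=r,$$

where $r$ ranges over the probes of the element sort.

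Take a fresh integer variable $z_q$ for each probe $q$. For each arrangement $\varepsilon$ of $Q(P)$, apply Lemma 9 to

$$\varphi_1\wedge \mathit{Sat}_P\wedge\varepsilon\wedge\bigwedge_{q\in Q(P)}z_q=\mathrm{depth}(q),$$

keeping the $z_q$ and the shared integer variables. In the result, substitute $\mathrm{depth}(q)$ for $z_q$, and call the formula $\pi_\varepsilon$. Then $\theta_P=\bigvee_\varepsilon(\varepsilon\wedge\pi_\varepsilon)$ has the required meaning. There are exponentially many arrangements, and each call to Lemma 9 has an input of polynomial size. ∎

### D.2 Proof of Theorem 19

For a model $\mathcal M$ of $\varphi_i$, let $u_i(\mathcal M,P)$ be the number of value subterms of $\varphi_i$ whose value is not that of a term in $P$. Enlarging $P$ never increases this number. If $\mathcal M$ is not $P$-saturated, adding a suitable $s\in N(P)$ decreases it.

We prove two claims by induction on $l_1+l_2$.

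**(a) If $\mathcal M\models\varphi_1$ and $u_1(\mathcal M,P)\le l_1$, then $\mathcal M\models\Theta(P,l_1,l_2)$.**

The hypothesis gives $l_1\ge0$, and the case $l_2=-1$ is trivial. If $\mathcal M$ is not $P$-saturated, then some disjunct $\Theta(P\cup\{s\},l_1-1,l_2)$ holds by induction. If it is saturated, then $\theta_P$ holds, and all the conjuncts $\Theta(P\cup\{s\},l_1,l_2-1)$ hold by induction.

**(b) If $\mathcal M\models\varphi_2$ and $u_2(\mathcal M,P)\le l_2$, then $\mathcal M\not\models\Theta(P,l_1,l_2)$.**

Here $l_2\ge0$, and the case $l_1=-1$ is trivial. All the disjuncts $\Theta(P\cup\{s\},l_1-1,l_2)$ fail by induction. If $\mathcal M$ is not $P$-saturated, then some conjunct $\Theta(P\cup\{s\},l_1,l_2-1)$ fails by induction. If it is saturated, then $\theta_P$ fails, since otherwise Lemma 16 would give a model of $\varphi_1\wedge\varphi_2$.

Thus $\Theta(P_0,n_1,n_2)$ is an interpolant.

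For the time bound, take $n_1=n_2=n$. The recursion has depth $O(n)$, so $|P|=O(n)$ and $|N(P)|=2^{O(n\log n)}$. Each step adds polynomially many distinct subterms. Hence there are $2^{\mathrm{poly}(n)}$ calls to Lemma 17, each taking time $2^{\mathrm{poly}(n)}$. Writing the terms out as trees stays within this bound. ∎

## E The Two Variants

### E.1 Proof of Theorem 20

Weaken agreement so that it requires only the same equalities and the same depth comparisons between probes. Then $\theta_P$ is a finite Boolean combination of such atoms. By Section D.2, it suffices to show that Lemma 16 still holds.

Choose strictly increasing maps $g_1,g_2:\mathbb N\to\mathbb Q$ with $g_1(\mathrm{depth}(q^1))=g_2(\mathrm{depth}(q^2))$ for every probe $q$. Measure depths and weights in $\mathcal M_i$ through $g_i$. Lemmas 23 and 24, the construction of the skeleton, and the proofs of (S1) and (S2) are then unchanged.

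Each leaf stands for a non-exceptional value, so its sort $\sigma$ has $L_\sigma\ne\emptyset$. Relabel each leaf by a member of $L_\sigma$, and relabel the inner nodes by the rule for depth, which is possible by (S2). Lemma 22 now applies. Section C.4 uses the labels only for depth and top, and neither occurs in the formulas. ∎

### E.2 Proof of Theorem 21

If $\theta_{ab}$ is an interpolant for the $a$-th disjunct of $\varphi_1$ and the $b$-th disjunct of $\varphi_2$, then $\bigvee_a\bigwedge_b\theta_{ab}$ is an interpolant for the pair. So, by passing to disjunctive normal form and naming subterms by fresh unshared variables, we may assume $\varphi_i=\chi_i\wedge\gamma_i$. Here $\chi_i$ is a $\Sigma^+$-formula, $\gamma_i$ is a $T_0$-formula, and every variable of $\gamma_i$ occurs in $\chi_i$. Saturation will refer to the subterms of $\chi_i$.

We use the usual Nelson–Oppen argument:

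> $(\dagger)$ Suppose a $\mathcal T^+$-interpretation satisfies an arrangement $\varepsilon$ of the variables of a quantifier-free $T_0$-formula $\gamma$, and $\gamma\wedge\varepsilon$ is $T_0$-satisfiable. Then the interpretation expands to a $(\mathcal T^+\oplus T_0)$-model of $\gamma$.

Indeed, stable infiniteness and the Löwenheim–Skolem theorem give a $T_0$-model of $\gamma\wedge\varepsilon$ whose sorts are countably infinite. We transport it to the atoms along bijections that match the values of the variables.

**Step 1. More tests.** We now allow $T_0$-symbols in the terms of $P$. Appendix C uses these terms only through their values, so it is unaffected.

Let $\bar x$ contain a variable $x_p$ for each $p\in P$ whose sort belongs to $T_0$. We take $x_p=p$ if $p$ is a variable, and a fresh variable otherwise. Given an arrangement $\varepsilon_i$ of $\bar x$ and the variables of $\gamma_i$, let $\delta_i=\gamma_i\wedge\varepsilon_i$. Let $\bar y_i$ be the variables that $\varepsilon_i$ makes different from all of $\bar x$.

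Call $(\varepsilon_1,\varepsilon_2)$ *bad* if $\delta_1\wedge\delta_2\wedge\bar y_1\mathbin{\#}\bar y_2$ is $T_0$-unsatisfiable. For each bad pair, Definition 2 gives terms $\bar v(\bar x)$ and an interpolant $\eta(\bar x)$ for

$$\delta_1\wedge\bar y_1\mathbin{\#}\bar v\qquad\text{and}\qquad\delta_2\wedge\bar y_2\mathbin{\#}\bar v.$$

Substitute $p$ for $x_p$. Add the terms $\bar v$ to $N(P)$, and extend agreement to include the truth value of $\eta$. There are finitely many bad pairs, so these additions are finite.

**Step 2. Gluing.** Let $\mathcal M_1,\mathcal M_2$ be saturated models that agree on $P$. Let $\varepsilon_i$ be the arrangement that holds in $\mathcal M_i$ when $x_p$ is read as $p$.

This pair is not bad. Otherwise, saturation would give $\mathcal M_i\models\bar y_i\mathbin{\#}\bar v$ for both $i$. Then $\eta$ would hold in $\mathcal M_1$ and fail in $\mathcal M_2$, contrary to agreement.

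Appendix C gives a $\mathcal T^+$-model of $\chi_1\wedge\chi_2$. In it, assign to $x_p$ the atom $h_1(p^1)=h_2(p^2)$. By injectivity and $(**)$, this model satisfies $\varepsilon_1\wedge\varepsilon_2\wedge\bar y_1\mathbin{\#}\bar y_2$, which decides every equality between the variables concerned. Since the pair is not bad, $(\dagger)$ expands it to a model of $\varphi_1\wedge\varphi_2$.

**Step 3. The interpolant.** By purification and $(\dagger)$, the set of integer solutions of any quantifier-free formula of the combined signature is a finite union of sets to which Lemma 9 applies. It is therefore definable by a quantifier-free Presburger formula. So the construction of Section D.1 gives $\theta_P$, provided that we include the new terms in $\mathit{Sat}_P$ and also split on the truth values of the formulas $\eta$. Claims (a) and (b) of Section D.2 then complete the proof. ∎
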